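# Counting and Estimating Latent Groups in Large-dimensional Robust Factor Analysis without Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart the latent groups of an approximate factor model must be for their number to be estimable. With $N$ units, $T$ periods, $m$ factors and $m+r$ groups, the minimax separation has order $T^{-1/2}N^{-1/(4r)}$ when $T\le N^{3/2}$. It has order $N^{-1/r}\{T\log(e+TN^{-3/2})\}^{-(r-1)/(2r)}$ up to $T=N^2/\log N$, and order $N^{-1}$ thereafter. Whenever $T=o(N^2)$, this is below the separation needed to classify a unit better than chance. The middle regime comes from confounding between the loadings and the unknown error covariance. One procedure attains all three rates. It allows fixed $T$, does not use the error distribution, and needs no moments of the factors or of the elliptical radial variable. It also estimates the group loadings at the minimax rate whenever they can be located to within their separation. In particular, it attains the oracle rate $(NT)^{-1/2}+N^{-1}$ as soon as the separation is of order $T^{-1/2}$.

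## 1 Introduction

Approximate factor models describe a large panel through a few latent series, and they are usually fitted by principal components (Bai and Ng, 2002; Bai, 2003). The theory of this method requires moments that macroeconomic and financial data often lack. Elliptical factor models relax this requirement; see Fan, Liu and Wang (2018), He, Kong, Yu and Zhang (2022) and Cen, Yan and Cho (2026).

A second line of research reduces the number of parameters by letting the units form latent groups (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). He, Ma, Wang and Wang (2024), hereafter HMWW, combined the two ideas, building on a grouping method of Tu and Wang. They cluster robust loading estimates, select the number of groups by an information criterion, and re-estimate the loadings within groups. Let $\zeta$ be the smallest distance between two group loadings. They prove that the criterion is consistent under finite second moments when
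$$
\max\{\sqrt{N/T},\,N^{-1/4}\}=o(\zeta), \tag{1.1}
$$
which forces $T/N\to\infty$. He, Liu, Pan and Wang (2024) study a penalized initial estimator, and arXiv:2612.15700 treats matrix factor models. These analyses rest on recovering the memberships. The selection methods of Lu and Su (2017) and Li, Zhu and Zou (2022) for panel regressions also start from fitted memberships. This leaves open how much separation the number of groups and the group loadings themselves require.

The closest results concern finite mixtures. For $N$ independent observations with known Gaussian noise, $K$ components can be counted at separation $N^{-1/(4K-4)}$, and this order is optimal (Liu and Zhang, 2024; Gassiat and Naulet, 2026). Heinrich and Kahn (2018) and Wu and Yang (2020) give the corresponding estimation rates. Those results do not apply to estimated loadings, whose errors are biased, cross-sectionally dependent, and of unknown, unit-specific distribution. We show that the rate they suggest is in fact unattainable in long panels.

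This paper makes three contributions. Write $r=K-m$ for the excess of groups over factors, and put
$$
\ell=\log(e+TN^{-3/2}),\qquad h=\min\{\sqrt{T\ell},\,N\},\qquad \eta=\frac1{\sqrt N}+\frac{h^2}{N^2}. \tag{1.2}
$$

Firstly, for $r\ge1$ the minimax separation for estimating $K$ is, up to constants,
$$
\zeta_r^*=\frac{\eta^{1/(2r)}}{h}\asymp
\begin{cases}
T^{-1/2}N^{-1/(4r)}, & T\le N^{3/2},\\
N^{-1/r}(T\ell)^{-(r-1)/(2r)}, & N^{3/2}\le T\le N^2/\log N,\\
N^{-1}, & T\ge N^2/\log N.
\end{cases} \tag{1.3}
$$
The upper bound covers the elliptical model of HMWW with any positive radial variable. It also covers non-Gaussian errors and heavy-tailed, serially dependent factors.

Secondly, the lower bound identifies an obstruction specific to latent factors. A small change of the error covariance can absorb a displacement of a few loadings, and these few loadings can mask an entire group. For example, take one factor, three groups and $T=N^{7/4}$. The mixture rate $T^{-1/2}N^{-1/8}$ and the identification limit both equal $N^{-1}$, yet the true threshold is $N^{-15/16}(\log N)^{-1/4}$.

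Thirdly, we obtain matching bounds for the group loadings as a function of $\zeta$. The full efficiency gain from grouping, in order of magnitude, is available even when a positive fraction of the units must be misclassified.

Several ingredients are borrowed. Minimizing an average product of squared distances is the K-product method of Paul, Terre and Fety (2007), which is related to the moment matrices of Lindsay (1989). Independent repeated measurements are used to count components by Kwon and Mbakop (2021). Our long-panel score is a deconvolution kernel in the sense of Stefanski and Carroll (1990). The lower bound uses moment matching by quadrature, as in Wu and Yang (2020), and high-frequency perturbations, as in Fan (1991).

Section 2 gives the model and the procedure, Section 3 the theory, and Section 4 a discussion. Auxiliary lemmas and proofs are in Appendices A–C.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The projection on the column space of $A$ is $P_A$, and $d(x)=\min\{1,\|x\|\}$. The positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions and on a fixed error level $\alpha\in(0,1)$. "With high probability" means outside an event whose probability is a sufficiently small fixed fraction of $\alpha$. Only boundedly many such events occur.

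## 2 Models and Methodology

### 2.1 Model Setup

We observe
$$
y_t=\xi_t(\Lambda f_t+\epsilon_t)\in\mathbb R^N,\qquad t=1,\dots,T, \tag{2.1}
$$
where $f_t\in\mathbb R^m$ and $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$. The scales $\xi_t>0$ are arbitrary random variables, which may depend on each other and on all factors and errors. The elliptical model of HMWW is obtained with independent Gaussian $f_t$ and $\epsilon_t$. There $\xi_t$ is the radial variable divided by the norm of the underlying standard Gaussian vector.

The units are partitioned into groups $\mathcal G_1,\dots,\mathcal G_K$, with $\lambda_i=\lambda_{\mathcal G,a}$ for $i\in\mathcal G_a$. Let $L$ be the $K\times m$ matrix of these distinct vectors, and let
$$
\zeta=\min_{a\ne a'}\|\lambda_{\mathcal G,a}-\lambda_{\mathcal G,a'}\|.
$$
Both $m$ and $K$ are unknown, but an upper bound $\bar K$ on $K$ is given.

### 2.2 Blockwise loading estimates

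If $T>N^2$, the procedure keeps only $N^2$ periods and replaces $T$ by $N^2$. This changes neither $h$ nor $\eta$. Form consecutive time blocks $I_{-1},I_0,I_1,\dots,I_{3\bar K}$ of length $n=\lfloor T/(3\bar K+2)\rfloor$. We use the data only through the spatial signs $z_t=\sqrt N\,y_t/\|y_t\|$, which do not involve $\xi_t$. Let $Z_l$ have columns $z_t$, $t\in I_l$.

The two pilot blocks give the matrix $J=Z_{-1}^\top Z_0/(Nn)$. Let $\hat m$ be the number of its singular values above $N^{-1/4}$, and let $\Gamma$ hold the corresponding left singular vectors. Set
$$
W=Z_{-1}\Gamma/\sqrt n,\qquad \hat f_t=W^\top z_t/N.
$$
Note that $\|W\|\le\sqrt N$ and $\|\hat f_t\|\le1$. On each block $l\ge1$, compute
$$
\hat Q_l=\frac1n\sum_{t\in I_l}\hat f_t\hat f_t^\top,\qquad
\hat\lambda_{il}=\hat Q_l^{-1}\frac1n\sum_{t\in I_l}\hat f_tz_{it},
$$
and let $\hat\Lambda_l$ have rows $\hat\lambda_{il}^\top$. Given a tuning parameter $\kappa\ge1$, let $\hat S_{il}$ be the sandwich matrix
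$$
\hat Q_l^{-1}\Big\{\frac1n\sum_{t\in I_l}\hat f_t\hat f_t^\top(z_{it}-\hat\lambda_{il}^\top\hat f_t)^2\Big\}\hat Q_l^{-1}
$$
with its eigenvalues capped at $\kappa$. If any of these quantities is undefined, the procedure returns an arbitrary value.

### 2.3 Estimation Procedure

Put $b=h$ if $T\le N$, and $b=h/\kappa$ otherwise. Let $X_{il}=b\hat\lambda_{il}$ and $\Omega=b/\sqrt n$. For $j\le\bar K$ and a candidate centre $\gamma\in\mathbb R^{\hat m}$, define the score
$$
U_{ij}(\gamma)=
\begin{cases}
\dfrac{(X_{i,3j-2}-\gamma)^\top(X_{i,3j-1}-\gamma)}{1+\|X_{i,3j}-\gamma\|^2}, & T\le N,\\[3mm]
1-\displaystyle\int\cos\{\omega^\top(X_{ij}-\gamma)\}\,e^{\Omega^2\omega^\top\hat S_{ij}\omega/2}\,\varpi(d\omega), & T>N,
\end{cases} \tag{2.2}
$$
where $\varpi$ is the uniform distribution on the unit ball.

To see the purpose of the first score, suppose that its three estimates were independent and unbiased for $\theta$. Its expectation would be $\|\theta-\gamma\|^2$ times a positive weight. The weight depends on the unknown error distribution, but the location of the zero does not.

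Different values of $j$ use different blocks. The criterion and its threshold are
$$
\Psi_k(\gamma_1,\dots,\gamma_k)=\frac1N\sum_{i=1}^N\prod_{j=1}^kU_{ij}(\gamma_j),\qquad
\rho=\frac{\kappa^3}{\sqrt N}+\frac\eta\kappa. \tag{2.3}
$$

**The block product algorithm**

- **STEP 1.** Compute $\hat m$ and the blockwise estimates of Section 2.2.
- **STEP 2.** For each $k\le\bar K$, minimize $\Psi_k$ subject to $\max_j\|\gamma_j\|\le\kappa b$.
- **STEP 3.** Let $\hat K$ be the smallest $k$ whose minimum is at most $\rho$, or $\bar K$ if there is none. Let $\hat L$ have rows $\hat\gamma_j^\top/b$, where $\hat\gamma$ minimizes $\Psi_{\hat K}$.

## 3 Asymptotic theory

Fix $\bar K\ge2$, $M>1$ and $0<\tau\le1/(4\bar K)$.

**Assumption 1.** $K\le\bar K$, $\min_a|\mathcal G_a|\ge\tau N$, and the eigenvalues of $\Lambda^\top\Lambda/N$ lie in $[1/M,M]$.

**Assumption 2.** The vectors $\epsilon_t$ are independent of each other and of the factors. They have mean zero and $\operatorname{Cov}(\epsilon_t)\succeq I/M$. For every locally Lipschitz $g$ they satisfy the Poincaré inequality
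$$
\operatorname{Var}g(\epsilon_t)\le M\,E\|\nabla g(\epsilon_t)\|^2 .
$$

**Assumption 3.** There is a fixed positive function $c_F$ such that, for every $u\in(0,1)$, with probability at least $1-u$,
$$
\frac1n\sum_{t\in I_l}\frac{f_tf_t^\top}{1+\|f_t\|^2}\succeq c_F(u)I_m\quad\text{for all blocks }I_l .
$$

Assumption 1 contains the strong-factor and group-size conditions of HMWW, and it implies $K\ge m$. Assumption 2 holds for Gaussian errors with any covariance matrices whose spectra lie in $[1/M,M]$. For suitable $M$ it also holds for well-conditioned linear transformations of independent standardized log-concave variables.

Assumption 3 imposes no moments. By the ergodic theorem, it holds for all $n\ge m$ if the factors are stationary and ergodic and $m$ consecutive factors are almost surely linearly independent. In the elliptical model, $T\ge m(3\bar K+2)$ therefore suffices.

Propositions 1–2 and Theorems 3.1–3.2 are stated under Assumptions 1–3 and
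$$
\kappa_0\le\kappa\le N^{1/8}, \tag{3.1}
$$
where $\kappa_0$ is a sufficiently large constant depending only on $\alpha,\bar K,M,\tau,c_F$. In particular, $N$ is large. Let $\mathcal F$ be the $\sigma$-field generated by all factors and by the errors in the pilot blocks.

**Proposition 1.** *On an $\mathcal F$-measurable event of probability at least $1-\alpha/2$, the following hold. We have $\hat m=m$, and $H=(W^\top\Lambda/N)^{-1}$ has singular values in $[c,C]$. For each $l\ge1$,*
$$
\sqrt n(\hat\Lambda_l-\Lambda H)=B_l+G_l+R_l,\qquad G_l=\frac1{\sqrt n}\sum_{t\in I_l}\Pi\epsilon_tv_t^\top, \tag{3.2}
$$
*where $B_l,\Pi,v_t$ are $\mathcal F$-measurable, $\|B_l\|_F\le C\sqrt{n/N}$ and $\|\Pi\|+\|v_t\|\le C$. Given $\mathcal F$, with high probability, $\|R_l\|_F\le C$ and, if $T>N$,*
$$
\frac1N\sum_i\|\hat S_{il}-S_{il}\|_F\le\frac C{\sqrt N}. \tag{3.3}
$$
*Here $S_{il}$ is the conditional covariance matrix of the $i$th row $G_{il}$ of $G_l$.*

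**Remark 3.1.** The remainder for all $N$ units together has the size of the noise of one unit. It therefore changes smooth cross-sectional averages by only $O(N^{-1/2})$, even for fixed $T$.

Write $\theta_i=bH^\top\lambda_i$ and $\delta=b/N$.

**Proposition 2.** *On the event of Proposition 1, there are $\mathcal F$-measurable vectors $\beta_{ij}$ and $C$-Lipschitz functions $q_{ij}$ with*
$$
\frac1N\sum_{i,j}\|\beta_{ij}\|^2\le C\delta^2,\qquad c\,d(x)\le q_{ij}(x)\le C\,d(x),
$$
*for which the following holds. Define*
$$
\bar\Psi_k(\gamma)=\frac1N\sum_i\prod_{j\le k}q_{ij}(\theta_i+\beta_{ij}-\gamma_j)^2 .
$$
*Given $\mathcal F$, with high probability, the supremum norm and the Lipschitz constant of $\Psi_k-\bar\Psi_k$ on $\mathbb R^{mk}$ are at most $Ce^{\ell/2}N^{-1/2}$ for all $k\le\bar K$.*

**Theorem 3.1.** *Suppose that either $K=m$, or $r=K-m\ge1$ and $\zeta\ge\kappa^3\zeta_r^*$. Then*
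$$
P(\hat m=m,\ \hat K=K)\ge1-\alpha .
$$
*Without any condition on $\zeta$, $P(\hat m=m,\ \hat K\le K)\ge1-\alpha$.*

The choice $\kappa=\kappa_0$ gives the order (1.3). Letting $\kappa\to\infty$ arbitrarily slowly gives a consistent procedure that uses none of $M,\tau,c_F$. When $T\asymp N$, condition (1.1) cannot hold, whereas $\zeta_r^*\asymp N^{-1/2-1/(4r)}$.

**Remark 3.2.** Consider the Gaussian model with identity error covariance, and reveal the factors and the group loadings. For a given unit, two memberships at distance $\zeta$ have Kullback–Leibler divergence $T\zeta^2/2$. They cannot be told apart when $\sqrt T\zeta\to0$. But $\sqrt T\zeta_r^*\to0$ whenever $T=o(N^2)$, so groups can be counted at separations where classification is impossible.

Loadings are estimated up to a linear transformation. We therefore use the loss
$$
\mathcal D(\tilde L,L)=\min_O\|P_{O\tilde L}-P_L\|,
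$$
where $O$ ranges over permutation matrices, and $\mathcal D=1$ if the numbers of rows differ. Define
$$
\mathcal R(\zeta)=\frac{\eta}{h\,\min\{1,h\zeta\}^{2r}}+\frac1N .
$$

**Theorem 3.2.** *Suppose that $r\ge1$ and $\zeta\ge\kappa^3\zeta_r^*$. With probability at least $1-\alpha$, $\hat K=K$ and, after relabelling,*
$$
\max_{a\le K}\|\hat\gamma_a/b-H^\top\lambda_{\mathcal G,a}\|+\mathcal D(\hat L,L)\le C\kappa^{2r+3}\,\mathcal R(\zeta).
$$

If $h\zeta\ge c$, and in particular if $\zeta\ge c(T^{-1/2}+N^{-1})$, then (1.2) gives
$$
\mathcal R(\zeta)\asymp(NT)^{-1/2}+N^{-1}. \tag{3.4}
$$
For comparison, the bound of HMWW with known memberships, stated for their own rotation matrix, is $T^{-1/2}+N^{-1}$.

For the lower bounds, let $\mathcal P(m,K,\zeta)$ be the following class of models. We have $\xi_t=1$, and $f_t\sim N(0,I_m)$ and $\epsilon_t\sim N(0,\Sigma_\epsilon)$ are all independent. The spectrum of $\Sigma_\epsilon$ lies in $[1/M,M]$. The loadings satisfy Assumption 1 with $K$ groups and separation at least $\zeta$.

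**Theorem 3.3.** *Let $1\le m<K\le\bar K$ and $r=K-m$. There are constants $c_0>0$ and $N_0$ such that the following hold for all $N\ge N_0$ and $T\ge1$.*

*(a) If $\zeta=c_0\zeta_r^*$, every estimator $\tilde K$ satisfies*
$$
\sup_{\mathcal P(m,K-1,\zeta)}P(\tilde K\ne K-1)+\sup_{\mathcal P(m,K,\zeta)}P(\tilde K\ne K)\ge1-\alpha .
$$

*(b) If $0<\zeta\le c_0$, every estimator $\tilde L$ satisfies*
$$
\sup_{\mathcal P(m,K,\zeta)}P\big(\mathcal D(\tilde L,L)\ge c_0\min\{\zeta,\mathcal R(\zeta)\}\big)\ge\frac{1-\alpha}2 .
$$

Theorems 3.1 and 3.3(a) establish (1.3). Moreover, $\mathcal R(\zeta)\lesssim\zeta$ exactly when $\zeta\gtrsim h^{-1}\eta^{1/(2r+1)}$. Thus $\mathcal R(\zeta)$ is the minimax rate for $Ch^{-1}\eta^{1/(2r+1)}\le\zeta\le c_0$. For smaller $\zeta$, no estimator locates the groups with error $o(\zeta)$. The proof also shows that the rate (3.4) is optimal when the memberships are revealed.

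The lower bounds hold for every $M>1$, so arbitrarily weak error correlation already produces the middle regime. They extend to multivariate $t$ models and other Gaussian scale mixtures, whose data can be simulated from Gaussian data.

## 4 Discussion

The number of groups and the group loadings can be learned under much weaker separation than the memberships. Elliptical heavy tails do not affect the optimal orders. Unknown error correlation does affect them, and for counting it becomes the binding constraint once $T\gg N^{3/2}$.

Some questions remain. Our estimation bounds do not match in the window $h^{-1}\eta^{1/(2r)}\lesssim\zeta\ll h^{-1}\eta^{1/(2r+1)}$, where groups can be counted but not resolved. Heavy tails enter through $\xi_t$ and $f_t$ only, and the standardized errors are serially independent. Weak factors, small groups and growing $K$ are not covered. Finally, the procedure is designed to establish rates. It uses many blocks and a nonconvex minimization in fixed dimension, and we have not studied it numerically.

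## Appendix A: Auxiliary lemmas

The first lemma is standard; see Bakry, Gentil and Ledoux (2014, Sections 4.3–4.4). The other two are proved in Appendix C.

**Lemma A.1.** *Under Assumption 2, the stacked vector $(\epsilon_t)_{t\le T}$ satisfies the Poincaré inequality with constant $M$. Every $1$-Lipschitz function $g$ of it satisfies $P(|g-Eg|>u)\le Ce^{-cu}$ for all $u>0$.*

**Lemma A.2.** *Let $\vartheta_1,\dots,\vartheta_K\in\mathbb R^m$ be distinct, with $\sum_a\vartheta_a\vartheta_a^\top\succeq cI$. Put $r=K-m$ and $s=\min_{a\ne a'}d(\vartheta_a-\vartheta_{a'})$, with $s=1$ if $K=1$. Given centres $\gamma_1,\dots,\gamma_K$, label the points so that $\Delta=\max_ad(\vartheta_a-\gamma_a)$ is minimal. Then some index $a$ satisfies*
$$
d(\vartheta_a-\gamma_a)\ge c\min\{s,\Delta\},\qquad \prod_{j=1}^Kd(\vartheta_a-\gamma_j)\ge c\,s^r\Delta .
$$
*For any $k<K$ centres, $\max_a\prod_{j\le k}d(\vartheta_a-\gamma_j)\ge c\,s^r$.*

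Let $W_2$ denote the quadratic Wasserstein distance, and let $\mathsf H^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$. Put $v=4T/\alpha$. Call probability measures $\mu_0,\mu_1$ on $\mathbb R$ *$u$-confounded* if there are probability measures $\nu_0,\nu_1$ with
$$
N^2W_2^2(\mu_j,\nu_j)\le u\quad(j=0,1),\qquad
N\,\mathsf H^2\big(\nu_0*N(0,1/v),\,\nu_1*N(0,1/v)\big)\le u .
$$

**Lemma A.3.** *Fix an integer $p\ge2$ and suppose that $h<N$. Let $\mu_0,\mu_1$ be probability measures on $[-1/h,1/h]$. Suppose that for some $u\in(0,1]$ and all smooth $g$,*
$$
\Big|\int g\,d(\mu_1-\mu_0)\Big|\le u\,\eta\,h^{-p}\sup_{|x|\le1/h}|g^{(p)}(x)| .
$$
*Then $\mu_0,\mu_1$ are $Cu$-confounded.*

## Appendix B: Proof of the main results

### B.1 Proof of Proposition 1

Condition on the factors, on the event in Assumption 3 with $u=\alpha/4$. Put $x_t=\Lambda f_t+\epsilon_t$ and $\sigma_t=\|x_t\|/\sqrt N$, so that $z_t=x_t/\sigma_t$.

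Assumption 2 applied to linear functions gives $\operatorname{Cov}(\epsilon_t)\preceq MI$. Hence $E\sigma_t^2/(1+\|f_t\|^2)\in[1/M,M]$. The variable $\sigma_t$ is $N^{-1/2}$-Lipschitz in $\epsilon_t$, and $T\le N^2$. By Lemma A.1, outside an event of probability $CN^2e^{-c\sqrt N}$,
$$
\sigma_t\asymp(1+\|f_t\|^2)^{1/2}\quad\text{and}\quad\sigma_t\ge\sigma_*:=(4M)^{-1/2}\quad\text{for all }t. \tag{B.1}
$$

*The pilot.* Here we use (B.1) only for the pilot periods. Write $Z_l=\Lambda F_l+E_l$, where $F_l$ and $E_l$ have columns $f_t/\sigma_t$ and $\epsilon_t/\sigma_t$. The $m$ singular values of $F_l/\sqrt n$ lie in $[c,C]$. Independence and the covariance bound give
$$
E\sum_{t'\in I_{-1},\,t\in I_0}(z_{t'}^\top\epsilon_t)^2\le Cn^2N,\qquad
E\sum_{t\in I_{-1}}\|\Lambda^\top\epsilon_t\|^2\le CnN .
$$
By Markov's inequality and (B.1), with high probability and in spectral norm,
$$
J=\frac{Z_{-1}^\top\Lambda F_0}{Nn}+O(N^{-1/2})=\frac{F_{-1}^\top\Lambda^\top\Lambda F_0}{Nn}+O(N^{-1/2}).
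$$
The second expression shows that $J$ has $m$ singular values above $c$ and the rest below $CN^{-1/2}$. Hence $\hat m=m$. The first expression gives
$$
\Gamma^\top J=(W^\top\Lambda/N)(F_0/\sqrt n)+O(N^{-1/2}),
$$
so the singular values of $W^\top\Lambda/N$ are at least $c$. They are at most $\sqrt M$. From now on we condition on $\mathcal F$, on this event.

*The expansion.* Fix a block and drop its index. Let $\Pi=I-\Lambda HW^\top/N$ and $e_t=\Pi\epsilon_t$. Then $\|\Pi\|\le C$ and $\Pi\Lambda=0$, so
$$
z_t=\Lambda H\hat f_t+e_t/\sigma_t. \tag{B.2}
$$
Define
$$
a_t=\frac{W^\top x_t}{N(\sigma_t\vee\sigma_*)^2},\qquad
Q=\frac1n\sum_t(\sigma_t\vee\sigma_*)^2a_ta_t^\top .
$$
Under (B.1), $a_t=\hat f_t/\sigma_t$ and $Q=\hat Q$. Both $a_t$ and the summands of $Q$ are bounded Lipschitz functions of $x_t/\sqrt N$. With $\tilde a_t=a_t-Ea_t$ and $\bar Q=EQ$, Lemma A.1 gives
$$
E\|\tilde a_t\|^4\le CN^{-2},\qquad E\|e_t\|^4\le CN^2,\qquad E\|Q-\bar Q\|_F^2\le\frac C{nN}. \tag{B.3}
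$$
For a unit vector $w$, the Cauchy–Schwarz inequality gives
$$
E\frac{(w^\top W^\top x_t/N)^2}{(\sigma_t\vee\sigma_*)^2}
\ge\frac{(w^\top H^{-1}f_t)^2}{E(\sigma_t\vee\sigma_*)^2}
\ge c\,\frac{(w^\top H^{-1}f_t)^2}{1+\|f_t\|^2}.
$$
Thus $\bar Q\succeq cI$, and $\|Q^{-1}\|\le C$ with high probability. Set
$$
v_t=\bar Q^{-1}Ea_t,\qquad
B=\frac1{\sqrt n}\sum_tE(e_t\tilde a_t^\top)\bar Q^{-1},\qquad
\tilde R=\frac1{\sqrt n}\sum_t\{e_t\tilde a_t^\top-E(e_t\tilde a_t^\top)\}.
$$
For unit vectors $w,w'$, Cauchy–Schwarz gives $|E(w^\top e_t\,\tilde a_t^\top w')|\le CN^{-1/2}$. Since $B$ has $m$ columns, $\|B\|_F\le C\sqrt{n/N}$. Independence and (B.3) give $E\|\tilde R\|_F^2\le C$ and $E\|G\|_F^2\le CN$.

By (B.2), $\sqrt n(\hat\Lambda-\Lambda H)=\{(G+B)\bar Q+\tilde R\}Q^{-1}$. This is (3.2) with
$$
R=(G+B)(\bar Q-Q)Q^{-1}+\tilde RQ^{-1}.
$$
The preceding bounds show that $\|R\|_F\le C$ with high probability.

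*The covariance estimates.* Let $T>N$, so that $n\ge cN$. By (B.2),
$$
\hat f_t(z_{it}-\hat\lambda_i^\top\hat f_t)=e_{it}Ea_t+e_{it}\tilde a_t-\hat f_t\hat f_t^\top(\hat\lambda_i-H^\top\lambda_i).
$$
With high probability, the last two terms have mean square at most $C/N$ over $(i,t)$, by (B.3) and (3.2). The first has mean square at most $C$, and $\|Q^{-1}-\bar Q^{-1}\|\le C/N$. By Cauchy–Schwarz, the uncapped sandwich matrices are on average within $CN^{-1/2}$ of $n^{-1}\sum_tv_tv_t^\top e_{it}^2$.

The latter matrix has mean $S_i$ and mean squared deviation at most $C/n$, because $Ee_{it}^4\le C$. Finally, capping is the Frobenius projection on the convex set $\{0\preceq S\preceq\kappa I\}$. This set contains $S_i$ when $\kappa_0$ is large, so capping cannot increase the error. This proves (3.3). $\square$

### B.2 Proof of Proposition 2

The array $(G_{il})$ is the image of the stacked errors under a linear map of norm at most $C$. By Lemma A.1 it satisfies a Poincaré inequality with constant $C$, and its entries have bounded moments of every fixed order. Its blocks are independent and centred.

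*Case $T\le N$.* Here $\Omega\le C$ and $\|B_l\|_F\le C$. With high probability, therefore,
$$
X_{il}=X_{il}^\circ+R'_{il},\qquad X_{il}^\circ=\theta_i+\Omega G_{il},\qquad\sum_{i,l}\|R'_{il}\|^2\le C .
$$
Let $\Psi_k^\circ$ be the criterion computed from $X^\circ$. Independence of the blocks gives $E\Psi_k^\circ=\bar\Psi_k$, with $\beta_{ij}=0$ and
$$
q_{ij}(x)^2=E\frac{\|x\|^2}{1+\|x+\Omega G_{i,3j}\|^2}.
$$
Jensen's inequality gives $q_{ij}\ge c\,d$. The function $x\mapsto\|x\|(1+\|x+g\|^2)^{-1/2}$ is at most $\min\{\|x\|,1+\|g\|\}$ and is $(2+\|g\|)$-Lipschitz. Taking $L^2$ norms in $g$ gives the other properties of $q_{ij}$.

To control the deviation, put $x=X_{i,3j}-\gamma$, $u=X_{i,3j-2}-X_{i,3j}$ and $u'=X_{i,3j-1}-X_{i,3j}$. Then
$$
U_{ij}(\gamma)=1+\frac{(u+u')^\top x+u^\top u'-1}{1+\|x\|^2}.
$$
If $V$ is standard exponential and $g\sim N(0,I_m)$ is independent of it, then
$$
\frac1{1+\|x\|^2}=E\,e^{\mathrm i\sqrt{2V}g^\top x},\qquad
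\frac x{1+\|x\|^2}=E\Big[\frac g{\mathrm i\sqrt{2V}}\,e^{\mathrm i\sqrt{2V}g^\top x}\Big].
$$
Consequently $\Psi_k(\gamma)$ is a sum of boundedly many terms of the form
$$
\int e^{-\mathrm i\sum_j\omega_j^\top\gamma_j}\,Y(\omega)\,\mu(d\omega),\qquad
Y(\omega)=\frac1N\sum_ip_i\,e^{\mathrm i\sum_j\omega_j^\top X_{i,3j}}. \tag{B.4}
$$
Here $\mu$ is a fixed complex measure with $\int(1+\|\omega\|)^2|\mu|(d\omega)\le C$. The factor $p_i$ is a fixed polynomial of degree at most $2k$ in the differences $X_{il}-X_{il'}$.

As a function of $w_i=(X_{il}-\theta_i)_l$, the $i$th summand of $Y$ has gradient of norm at most $C(1+\|\omega\|)(1+\|w_i\|)^{2k}$. Let $Y^\circ$ be computed from $X^\circ$. By Cauchy–Schwarz and the moment bounds, with high probability,
$$
|Y(\omega)-Y^\circ(\omega)|\le C(1+\|\omega\|)N^{-1/2}\quad\text{for all }\omega .
$$
By the Poincaré inequality, $E|Y^\circ(\omega)-EY^\circ(\omega)|^2\le C(1+\|\omega\|)^2/N$. Fubini's theorem and Markov's inequality now give, with high probability,
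$$
\int(1+\|\omega\|)\,|Y(\omega)-EY^\circ(\omega)|\,|\mu|(d\omega)\le CN^{-1/2}.
$$
By (B.4), this bounds both the supremum norm and the Lipschitz constant of $\Psi_k-\bar\Psi_k$.

*Case $T>N$.* Let $\beta_{ij}=\Omega B_{ij}$, where $B_{ij}$ is the $i$th row of $B_j$. Proposition 1 gives the required bound on these vectors. Let
$$
q_{ij}(x)^2=\int(1-\cos\omega^\top x)\,\varpi(d\omega)=2\int\sin^2(\omega^\top x/2)\,\varpi(d\omega).
$$
The function $q_{ij}$ is Lipschitz by the second expression. It is comparable to $\|x\|$ near zero, is positive away from zero, and tends to one at infinity. Hence $q_{ij}\asymp d$.

By symmetry of $\varpi$, the cosine in (2.2) may be replaced by a complex exponential. Expanding the product writes $\Psi_k$ as a signed sum of Fourier integrals as in (B.4), indexed by $\mathcal J\subset\{1,\dots,k\}$. Now $\mu=\varpi^{\otimes\mathcal J}$ and
$$
Y(\omega)=\frac1N\sum_i\prod_{j\in\mathcal J}\exp\big(\mathrm i\omega_j^\top X_{ij}+\Omega^2\omega_j^\top\hat S_{ij}\omega_j/2\big).
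$$
Put $A=\exp(\bar K\kappa\Omega^2/2)$. Obtain $Y^\circ$ by replacing $\hat S_{ij}$ with $S_{ij}$, and $X_{ij}$ with $\theta_i+\beta_{ij}+\Omega G_{ij}$. By Proposition 1, with high probability,
$$
\sup_\omega|Y-Y^\circ|\le CA(\Omega+\Omega^2)N^{-1/2}.
$$
The Poincaré inequality gives $E|Y^\circ-EY^\circ|\le CA\Omega N^{-1/2}$.

The vector $G_{ij}$ is a sum of $n$ independent terms with third moments $O(n^{-3/2})$. Replacing them one at a time by Gaussian terms gives, for $\|\omega\|\le1$,
$$
\big|Ee^{\mathrm i\Omega\omega^\top G_{ij}}-e^{-\Omega^2\omega^\top S_{ij}\omega/2}\big|\le C\Omega^3n^{-1/2}.
$$
Since $n\ge cN$, $EY^\circ$ is within $CA\Omega^3N^{-1/2}$ of $N^{-1}\sum_i\prod_{j\in\mathcal J}e^{\mathrm i\omega_j^\top(\theta_i+\beta_{ij})}$. This is the corresponding integrand for $\bar\Psi_k$.

Finally, $\Omega^2\le C\ell/\kappa^2$. Hence $A(1+\Omega^3)\le Ce^{C\ell/\kappa}\le Ce^{\ell/2}$ when $\kappa_0$ is large. Integrating as in the first case completes the proof. $\square$

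### B.3 Proof of Theorem 3.1

Work on the events of Propositions 1–2. Since $T\le h^2$, we have $e^\ell N^{-1/2}=eN^{-1/2}+T/N^2\le e\eta$. Hence
$$
e^{\ell/2}N^{-1/2}\le(e\eta N^{-1/2})^{1/2}\le\kappa^2N^{-1/2}+\eta/\kappa^2=\rho/\kappa .
$$
Also $\delta^2\le2/N+\eta/\kappa^2$. Therefore
$$
e^{\ell/2}N^{-1/2}+\delta^2\le C\rho/\kappa. \tag{B.5}
$$

Put $\beta_i=\max_jd(\beta_{ij})$, so that $N^{-1}\sum_i\beta_i^2\le C\delta^2$. Shifting the arguments by $\beta_{ij}$ changes a product of values of $d$ by at most $\bar K\beta_i$. For any index set $\mathcal J$, it follows that
$$
c\prod_{j\in\mathcal J}d(\theta_i-\gamma_j)^2-C\beta_i^2
\le\prod_{j\in\mathcal J}q_{ij}(\theta_i+\beta_{ij}-\gamma_j)^2
\le C\prod_{j\in\mathcal J}d(\theta_i-\gamma_j)^2+C\beta_i^2. \tag{B.6}
$$

Let $\vartheta_a=bH^\top\lambda_{\mathcal G,a}$. Assumption 1 gives $\|\vartheta_a\|\le Cb\le\kappa b$, so these centres are feasible. By (B.5) and (B.6),
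$$
\Psi_K(\vartheta_1,\dots,\vartheta_K)\le C\rho/\kappa\le\rho .
$$
Thus $\hat K\le K$, with no condition on $\zeta$.

Since $b\ge1$ and $L^\top L\succeq I/M$, Lemma A.2 applies to the $\vartheta_a$. We claim that, under the separation condition,
$$
s^{2r}\ge c\kappa\rho. \tag{B.7}
$$
By (3.1) and $\eta\le2$, we have $\kappa\rho\le\min\{3,2\kappa^4\eta\}$. This settles the case $r=0$. For $r\ge1$, the claim follows from
$$
s\ge c\min\{1,h\zeta/\kappa\}\ge c\min\{1,\kappa^2\eta^{1/(2r)}\}.
$$

Let $k<K$. Each group has at least $\tau N$ units, so Lemma A.2 and (B.5)–(B.7) give
$$
\inf_\gamma\Psi_k(\gamma)\ge cs^{2r}-C\rho/\kappa>\rho
$$
when $\kappa_0$ is large. Hence $\hat K=K$. $\square$

### B.4 Proof of Theorem 3.2

Continue on the same events. Label the groups as in Lemma A.2 for the minimizer $\hat\gamma$ of $\Psi_K$. Put
$$
\Delta_a=d(\vartheta_a-\hat\gamma_a),\qquad\Delta=\max_a\Delta_a,\qquad p_a=\prod_{j\ne a}d(\vartheta_a-\hat\gamma_j)^2 .
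$$
For a large constant $C_0$, let $\mathcal A=\{a:\Delta_a>C_0\delta\}$. Obtain $\gamma'$ from $\hat\gamma$ by replacing $\hat\gamma_a$ with $\vartheta_a$ for each $a\in\mathcal A$. Since $\Psi_K(\hat\gamma)\le\Psi_K(\gamma')$, Proposition 2 and (B.5) give
$$
\bar\Psi_K(\hat\gamma)-\bar\Psi_K(\gamma')\le C(\rho/\kappa)\Delta. \tag{B.8}
$$

For $i\in\mathcal G_a$, write the $i$th summand of $\bar\Psi_K$ as $u_i(\gamma_a)V_i(\gamma)$. Here $u_i(\gamma_a)=q_{ia}(\vartheta_a+\beta_{ia}-\gamma_a)^2$, and $V_i\ge0$ is the product of the other factors. The increment of this summand is
$$
\{u_i(\hat\gamma_a)-u_i(\gamma_a')\}V_i(\hat\gamma)+u_i(\gamma'_a)\{V_i(\hat\gamma)-V_i(\gamma')\}. \tag{B.9}
$$
The function $V_i$ is bounded and Lipschitz, and $d(\vartheta_a-\gamma_a')\le C_0\delta$. So the second term is at least $-C(\beta_i^2+C_0^2\delta^2)\Delta$.

The first term vanishes for $a\notin\mathcal A$. For $a\in\mathcal A$, we have
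$$
u_i(\hat\gamma_a)-u_i(\vartheta_a)\ge c\Delta_a^2-C\beta_i\Delta_a .
$$
If $\beta_i\le\Delta_a$, this follows from (B.6). If $\beta_i>\Delta_a$, it holds because the two values of $q_{ia}$ are at most $C\beta_i$ and differ by at most $C\Delta_a$. Applying (B.6) to $V_i$, the first term of (B.9) is therefore at least
$$
c\Delta_a^2p_a-C\beta_i\Delta_ap_a-C\beta_i^2\Delta,
$$
with constants that do not depend on $C_0$.

Now average over $i$, using $N^{-1}\sum_i\beta_i\le C\delta$ and $|\mathcal G_a|\ge\tau N$. For large $C_0$, the middle term is absorbed by the first. Together with (B.5) and (B.8), this gives
$$
\sum_{a\in\mathcal A}\Delta_a^2p_a\le C(\rho/\kappa)\Delta .
$$

Let $a$ be the index supplied by Lemma A.2. If $a\in\mathcal A$, then $s^{2r}\Delta^2\le C(\rho/\kappa)\Delta$. If $a\notin\mathcal A$, then $\min\{s,\Delta\}\le C\delta$. By (B.5) and (B.7), $s^2\ge s^{2r}\ge c\kappa^2\delta^2$, so in this case $\Delta\le C\delta$. In both cases,
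$$
\Delta\le C\Big(\delta+\frac\rho{\kappa s^{2r}}\Big)\le\frac C\kappa<1 .
$$
Hence $\Delta=\max_a\|\hat\gamma_a-\vartheta_a\|$. Divide by $b$, and use $\kappa b\ge h$, $\rho\le2\kappa^3\eta$ and $s\ge c\min\{1,h\zeta\}/\kappa$. This bounds the first term in the theorem. The bound on $\mathcal D$ follows because the singular values of $LH$ are at least $c$. $\square$

### B.5 Proof of Theorem 3.3

*A family of priors.* Split the units into $m$ fixed sets. Sets $2,\dots,m$ have $\lfloor N/(K-1)\rfloor$ units each, so the first has $rN/(K-1)+O(1)$ units. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Units in set $a\ge2$ receive the loading $\sqrt{K-1}\,\mathbf e_a$. Unit $i$ of the first set receives $(a_0+u_i)\mathbf e_1$, where $a_0=\sqrt{(K-1)/r}$. Call the resulting matrix $\Lambda(u)$.

Call a probability measure *admissible* if it consists of $r$ or $r+1$ atoms in $[-c_1,c_1]$, at least $\zeta$ apart and each of mass at least $1/(4r)$. Here $c_1$ is a small constant. If the $u_i$ are drawn independently from such a measure, then $\Lambda(u)$ satisfies Assumption 1 with probability $1-o(1)$. It has $K-1$ or $K$ groups, respectively, and separation at least $\zeta$.

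Suppose that admissible $\mu_0,\mu_1$ are $c_*$-confounded, with $c_*$ a small constant. Under hypothesis $j$, draw the pairs $(u_i,\tilde u_i)$ independently from an optimal coupling of $\mu_j$ and $\nu_j$. Set
$$
\Lambda=\Lambda(u),\qquad\tilde\Lambda=\Lambda(\tilde u),\qquad
\Sigma_\epsilon=I+\tilde\Lambda\tilde\Lambda^\top-\Lambda\Lambda^\top .
$$
We have $E\|\tilde\Lambda-\Lambda\|_F^2\le c_*/N$ and $\|\Lambda\|\le C\sqrt N$. Thus $\|\Sigma_\epsilon-I\|\le Cc_*^{1/4}$ with probability at least $1-c_*^{1/2}$. So $(\Lambda,\Sigma_\epsilon)$ belongs to the required class with probability at least $1-c_*^{1/2}-o(1)$.

The observations have covariance $\tilde\Lambda\tilde\Lambda^\top+I$. They can therefore be generated as $\tilde\Lambda\tilde f_t+\tilde\epsilon_t$ with standard Gaussian factors and errors. Reveal the $\tilde f_t$. Given these, the sufficient statistics for the $\tilde u_i$ are independent with laws $N(\tilde u_i,1/\sum_t\tilde f_{1t}^2)$.

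With probability at least $1-\alpha/4$, $\sum_t\tilde f_{1t}^2\le v$. Adding noise cannot increase the Hellinger distance, and $\mathsf H^2$ is subadditive over products. So the two marginal laws of the data are within $\alpha/4+c_*^{1/2}$ in total variation. After conditioning the priors on the required classes, this distance is at most $\alpha$ for small $c_*$ and large $N$. Every test between the priors then has error probabilities summing to at least $1-\alpha$. It remains to construct confounded pairs.

*Part (a).* Let $\mathsf j$ be uniform on $\{0,\dots,2r-1\}$. Let $\mu_1$ and $\mu_0$ be the laws of
$$
C_1\zeta\cos(\pi\mathsf j/r)\qquad\text{and}\qquad C_1\zeta\cos\{\pi(\mathsf j+1/2)/r\}.
$$
They have $r+1$ and $r$ atoms, each of mass at least $1/(2r)$. Choose $C_1$ so that the atoms of each measure are at least $\zeta$ apart. Since $h\zeta=c_0\eta^{1/(2r)}\le2c_0$ and $h\ge1$, both measures are admissible and supported in $[-1/h,1/h]$ when $c_0$ is small.

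Averaging over $2r$ equally spaced angles integrates trigonometric polynomials of degree below $2r$ exactly. Hence the two measures have equal moments up to order $2r-1$. By Taylor's theorem, they satisfy the inequality in Lemma A.3 with $p=2r$ and $u=Cc_0^{2r}$.

If $h<N$, the lemma shows that they are $c_*$-confounded for small $c_0$. If $h=N$, then $\zeta\le2c_0/N$, and it suffices to let both $\nu_j$ be the point mass at zero. This proves (a).

*Part (b).* Put $x_j=2j$ for $0\le j\le r$, with weights $w_0=2/(r+2)$ and $w_j=1/(r+2)$ for $j\ge1$. Consider a fixed smooth curve $(w(t),x(t))$ of probability weights and atoms that starts at this point and has $x_r'(0)\ne x_0'(0)$. Let $\mu^t$ put mass $w_j(t)$ at $\zeta x_j(t)$, and let $L_t$ be the corresponding matrix of group loadings. For $t$ and $\zeta$ below small constants, $\mu^t$ is admissible and $|x_j(t)|\le2r+1$.

The diagonal of $P_{L_t}$ consists of $m-1$ ones and the $r+1$ smaller numbers
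$$
\frac{(a_0+\zeta x_j(t))^2}{\sum_l(a_0+\zeta x_l(t))^2}.
$$
The range of these $r+1$ numbers has derivative
$$
\frac{2\zeta}{(r+1)a_0}\{x_r'(t)-x_0'(t)+O(\zeta)\}.
$$
The sorted diagonals of $P_{L_t}$ and $P_{L_0}$ differ entrywise by at most $\mathcal D(L_t,L_0)$. Therefore $\mathcal D(L_t,L_0)\ge c\zeta t$. Since $\mathcal D$ satisfies the triangle inequality, a $c_*$-confounded pair $\mu^0,\mu^t$ forces a loss of $c\zeta t$ with probability at least $(1-\alpha)/2$ under some model in the class. We use two curves.

For the first, move only the last atom: $x_r(t)=x_r+t$.

- If $\zeta t=c\min\{\zeta,N^{-1}\}$, take $\nu_0=\nu_1=\mu^0$.
- If $\zeta t=c\min\{\zeta,(NT)^{-1/2}\}$, take $\nu_0=\mu^0$ and $\nu_1=\mu^t$. Convexity gives $\mathsf H^2\le v(\zeta t)^2/4$.

Both pairs are $c_*$-confounded for small $c$, and both comparisons remain valid if the memberships are revealed. We obtain the lower bound $c\min\{\zeta,(NT)^{-1/2}+N^{-1}\}$. By (3.4), this proves (b) when $h\zeta\ge1/(2r+1)$. It also proves (b) when $h\zeta<1/(2r+1)$ and $h=N$, since then $\zeta<1/N$.

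Suppose finally that $h<N$ and $h\zeta<1/(2r+1)$. By Hermite interpolation, the map
$$
(w,x)\mapsto\Big(\sum_jw_jx_j^k\Big)_{k=0}^{2r+1}
$$
has an invertible differential at the starting point. The inverse function theorem gives a smooth curve along which the moments of orders $0,\dots,2r$ are constant and the moment of order $2r+1$ increases by $t$. Integrate the monic polynomial $(x-x_j)\prod_{l\ne j}(x-x_l)^2$ along this curve and differentiate at zero. This gives
$$
w_jx_j'(0)\prod_{l\ne j}(x_j-x_l)^2=1 .
$$
The products are equal for $j=0$ and $j=r$, while $w_0\ne w_r$. Hence $x_r'(0)\ne x_0'(0)$, as required.

The weights of $\mu^t$ move by $O(t)$ and its atoms by $O(\zeta t)$. Subtracting from $g$ its Taylor polynomial of degree $2r$ at zero gives
$$
\Big|\int g\,d(\mu^t-\mu^0)\Big|\le Ct\zeta^{2r+1}\sup_{|x|\le1/h}|g^{(2r+1)}(x)| .
$$
So Lemma A.3 applies with $p=2r+1$ and $t=c\min\{1,\eta(h\zeta)^{-2r-1}\}$. It yields the lower bound $c\min\{\zeta,\eta h^{-1}(h\zeta)^{-2r}\}$. Combining this with the bound $c\min\{\zeta,N^{-1}\}$ proves (b). $\square$

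## Appendix C: Additional proofs

### C.1 Proof of Lemma A.2

For $0<u\le1$, join two points when their distance is at most $u$, and call the connected components *$u$-clusters*. A centre is *attached* to a $u$-cluster if it is within $u/2$ of one of its points. Each centre is attached to at most one cluster. Call a cluster *deficient* if it has more points than attached centres.

For a small constant $u_0\le1$, there are at least $m$ $u_0$-clusters. Otherwise all points would lie within $Ku_0$ of a subspace of dimension below $m$, contradicting $\sum_a\vartheta_a\vartheta_a^\top\succeq cI$. Thus, for $u\le u_0$, each $u$-cluster has at most $r+1$ points.

A centre is at distance less than $s/2$ from at most one point. We therefore have the following fact.

(∗) A deficient $u$-cluster with $u\le u_0$ has at most $r$ attached centres. It contains a point at distance at least $s/2$ from all of these, and more than $u/2$ from all other centres.

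If some $u_0$-cluster is deficient, the point in (∗) is at distance at least $cs$ from every centre. Its product is at least $cs^r\ge cs^r\Delta$, and we are done.

Otherwise every $u_0$-cluster has exactly as many attached centres as points. Each point then has at most $r+1$ centres within distance $u_0/2$. There are two cases.

If $\Delta\le s/2$, choose $a$ with $d(\vartheta_a-\gamma_a)=\Delta$. For $j\ne a$, we have $d(\vartheta_a-\gamma_j)\ge d(\vartheta_a-\vartheta_j)/2$. At most $r$ other points lie within $u_0$ of $\vartheta_a$, so the product is at least $cs^r\Delta$.

If $\Delta>s/2$, take $u=u_0\Delta/(2K)$. Some $u$-cluster is deficient, since otherwise matching within clusters would give a maximal distance of at most $Ku<\Delta$. The point in (∗) is at distance at least $cs$ from every centre. It is at distance at least $c\Delta$ from all but at most $r$ centres, and at least $u_0/2$ from all but at most $r+1$. Its product is again at least $cs^r\Delta$.

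For the last assertion, add $K-k$ centres at distance greater than one from all points. Then $\Delta=1$, and the added factors equal one. $\square$

### C.2 Proof of Lemma A.3

Multiply all locations by $\sqrt v$, so that the noise has the standard normal density $\varphi$. Since $h=\sqrt{T\ell}$, the rescaled measures are supported in $|x|\le C/\sqrt\ell$. With $\bar\mu=\mu_1-\mu_0$, the hypothesis gives
$$
|(\bar\mu*g)(y)|\le A\sup_{|x|\le C/\sqrt\ell}|g^{(p)}(y-x)|,\qquad A=Cu\eta\ell^{-p/2}. \tag{C.1}
$$
Also $(\mu_0*\varphi)(y)\ge ce^{-0.55y^2}$. We use the inequality $\mathsf H^2(p_0,p_1)\le\int(p_1-p_0)^2/p_0$.

If $T\le N^{3/2}$, then $A\le CuN^{-1/2}$. Take $\nu_j=\mu_j$. By (C.1), $|\bar\mu*\varphi(y)|\le CAe^{-0.3y^2}$, so $\mathsf H^2\le Cu^2/N$.

Now let $T>N^{3/2}$, so that $\eta\le2T\ell/N^2$. We cancel the low frequencies of $\bar\mu$ by moving a small amount of mass. Fix a smooth, even, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$. Put $\omega_0=\sqrt{7\ell}$ and
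$$
\psi(x)=\frac{e^{-x^2}}{2\pi}\int\chi(\omega/\omega_0)e^{\mathrm i\omega x}\,d\omega,\qquad D=\bar\mu*\psi .
$$
The inverse Fourier transform of $\chi$ is a Schwartz function, so
$$
|\psi^{(p)}(x)|\le C\omega_0^{p+1}(1+\omega_0|x|)^{-4}.
$$
By (C.1), $|D(y)|\le Cu\eta\,\omega_0(1+\omega_0|y|)^{-4}$. Moreover $\int D=0$, because $\bar\mu$ has total mass zero. The positive and negative parts $D_\pm$ thus have a common mass $w\le Cu\eta\le C$. Define
$$
\nu_0=\frac{\mu_0+D_+(y)\,dy}{1+w},\qquad\nu_1=\frac{\mu_1+D_-(y)\,dy}{1+w}.
$$

Couple $\mu_j$ with $\nu_j$ by keeping the point with probability $1/(1+w)$, and otherwise drawing from the normalized added part. This gives
$$
W_2^2(\mu_j,\nu_j)\le C\int(\ell^{-1}+y^2)|D(y)|\,dy\le\frac{Cu\eta}\ell\le\frac{CuT}{N^2}.
$$
Dividing by $v$ gives the required bound in the original scale.

The two smoothed densities differ by $\bar\mu*(\varphi-\psi*\varphi)/(1+w)$. Completing the square gives
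$$
\int e^{\mathrm i\omega x-x^2}\varphi(y-x)\,dx=3^{-1/2}e^{-y^2/3+\mathrm i\omega y/3-\omega^2/6}.
$$
The integral of the right side over $\omega$ is $2\pi\varphi(y)$. Hence
$$
(\varphi-\psi*\varphi)(y)=\frac{e^{-y^2/3}}{2\pi\sqrt3}\int\{1-\chi(\omega/\omega_0)\}\,e^{\mathrm i\omega y/3-\omega^2/6}\,d\omega .
$$
The integrand vanishes for $|\omega|\le\omega_0$. The $p$th derivative of this function is therefore bounded by $C(1+|y|)^pe^{-y^2/3}e^{-\omega_0^2/7}$.

By (C.1), the smoothed densities differ by at most $CAe^{-\ell}e^{-0.3y^2}$. Since $p\ge2$ and $e^{-\ell}\le N^{3/2}/T$,
$$
Ae^{-\ell}\le Cu\,\frac T{N^2}\cdot\frac{N^{3/2}}T=\frac{Cu}{\sqrt N}.
$$
Finally, $\nu_0*\varphi\ge(\mu_0*\varphi)/(1+w)\ge ce^{-0.55y^2}$. Thus $\mathsf H^2\le Cu^2/N$. $\square$
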